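# The length of sharp symbolic bounds for measures of benefit in multi-arm studies with noncompliance and ordinal outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an ordinal outcome with $K$ levels, the known sharp bounds on the probability of benefit under noncompliance are long, and they shrink greatly when defiers are ruled out. We ask which no-defiers assumptions among the arms of a trial allow the bounds to be written compactly, using any nesting of sums, maxima and minima. We answer this for all three-arm trials and for all trials whose arms are ordered as a lattice, including every factorial encouragement design. If some chain of arms separates the remaining arms from one another, there is a formula of length $K^{O(\log K)}$. Otherwise the shortest formula has length $2^{\Theta(K)}$. A $2\times2$ factorial design is of the first kind and a $2\times3$ design is of the second. The same holds for the probability of no harm and the relative treatment effect. In contrast, bounds on average effects have polynomial length in every design.

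*Keywords:* formula length; no defiers; noncompliance; probability of benefit; symbolic nonparametric bounds

## 1 Introduction

The probability of benefit, the probability of no harm and the relative treatment effect describe an effect on an ordinal outcome without assigning scores to its levels. They are generally not identified, so one reports bounds. With perfect compliance, Lu et al. (2018, 2020) give sharp bounds that fit on one line for any number of levels $K$.

Gabriel et al. (2023) treat two-arm trials with noncompliance for $K\le7$, using the symbolic linear programming method of Balke and Pearl (1997) and Sachs et al. (2023). They print the bounds only for $K=3$, because the others are too long. The no-defiers assumption makes a striking difference: it reduces each of their bounds on the relative treatment effect from 36 terms to 3. For $K=6$, Bai et al. (2026) report a reduction from 2,638 terms to 15. In a trial with several arms, defiers may be ruled out for some pairs of arms and not for others. Which of these assumptions make a compact expression possible?

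Counting the terms of a single maximum does not answer this question. The expression $\sum_{y=1}^K\max(u_y,v_y)$ is short, but it has $2^K$ terms when written as one maximum. The closest earlier work, Boushehrian et al. (2026), shows that sharp instrumental variable bounds on the average treatment effect need exponentially many terms in that flat form. Song et al. (2024) give an exponentially long, non-redundant list of inequalities for the joint law of the potential outcomes. Neither result excludes a short nested expression.

We allow arbitrary nesting and show that the answer depends on the pattern of no-defiers assumptions. For three-arm trials and lattice-ordered trials we determine exactly which patterns force exponential length. With three mutually unordered arms, exponential length is needed even to decide whether the data prove that someone is harmed. We also show that nesting removes the exponential growth for average effects.

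Several ideas in the proofs come from optimization and complexity theory. Parametric linear programs can have exponentially many breakpoints (Murty, 1980), as happens for the Klee–Minty cube (Gärtner et al., 2013). Repeated folding was used to approximate a circle by Ben-Tal and Nemirovski (2001) and a parabola by Yarotsky (2017). Breakpoint counts give complexity lower bounds in Mulmuley (1999) and Hrubeš and Yehudayoff (2021), and we use the balancing argument of Brent (1974). What is new, to our knowledge, is that a fixed trial design can carry out such folding, and the classification of the designs that can.

## 2 Preliminaries

Let $X$ be a binary treatment, $Y\in\{0,\dots,K-1\}$ an ordinal outcome, and $Z$ an instrument with $Q$ levels, called arms. We assume that $Z$ affects $Y$ only through $X$, and that it is jointly independent of the potential outcomes $Y(0),Y(1)$ and the potential treatments $X(z)$. Confounding of $X$ and $Y$ is unrestricted. The estimands are
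$$
\psi=\mathrm{pr}\{Y(1)\ge Y(0)\},\qquad \theta=\mathrm{pr}\{Y(1)>Y(0)\},\qquad \phi=\theta+\psi-1 .
$$

A *design* is a partial order on the arms, in which $z\prec z'$ records the no-defiers assumption $X(z)\le X(z')$. A *chain* is a totally ordered set of arms. The design is a *lattice* if any two arms have a least upper bound and a greatest lower bound. For example, suppose several encouragements are crossed factorially and raising any one of them never deters treatment (Mogstad et al., 2021; Goff, 2024). The resulting design is a lattice. Throughout, the design is fixed and $K$ grows, and constants may depend on the design.

The *type* of a subject is $T=\{z:X(z)=1\}$. The design admits exactly the types that are closed upwards. Write $a_T(y)$ and $b_T(y)$ for the probabilities of having type $T$ together with $Y(0)=y$ and $Y(1)=y$, respectively. The observed probabilities $p_{xy\cdot z}=\mathrm{pr}(X=x,Y=y\mid Z=z)$ satisfy
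$$
p_{0y\cdot z}=\sum_{T\not\ni z}a_T(y),\qquad p_{1y\cdot z}=\sum_{T\ni z}b_T(y),\qquad \sum_y a_T(y)=\sum_y b_T(y). \tag{1}
$$
Any nonnegative solution of (1), with any coupling of $a_T$ and $b_T$ within each type, is a law compatible with $p$.

We write $\bar\psi,\bar\theta,\bar\phi$ for the sharp upper bounds. Reversing the outcome scale turns $(\psi,\theta,\phi)$ into $(1-\theta,1-\psi,-\phi)$. It therefore suffices to prove statements about the six sharp bounds for the three upper ones.

A *term* is an affine function of $p$ with arbitrary real coefficients. A *formula* is built from terms by sums, maxima and minima. Its *length* is the number of occurrences of terms when it is written out in full. Differences and constant multiples cost nothing extra, since they can be pushed down to the terms, and $|F|$ means $\max(F,-F)$. A formula for a bound must equal it at every $p$ that the design can generate. By continuity, it is equivalent to require this only for strictly positive $p$.

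Any expression with a fixed number of nested sums, maxima and minima over outcome levels has length polynomial in $K$. An exponential lower bound thus excludes all closed forms of this familiar kind.

### 2.1 Previous bounds

Suppose that the laws $a$ of $Y(0)$ and $b$ of $Y(1)$ are known. For $k=0,\dots,K-1$, put
$$
\Delta^\psi(k)=\sum_{y\le k}b(y)-\sum_{y\le k}a(y),\qquad \Delta^\theta(k)=\Delta^\phi(k)=\sum_{y\le k}b(y)-\sum_{y<k}a(y).
$$
The sharp bounds of Lu et al. (2018) for $\psi$ and $\theta$, and of Lu et al. (2020) for $\phi$, can be written as
$$
1-\bar\psi=\max_k\Delta^\psi(k),\qquad 1-\bar\theta=\max_k\Delta^\theta(k),\qquad 1-\bar\phi=\max_{k<k'}\{\Delta^\phi(k)+\Delta^\phi(k')\}. \tag{2}
$$
Each right side is the sum of the $\kappa$ largest values of $\Delta$, with $\kappa=1$ or $2$. Apply (2) within each type, computing $\Delta_T$ from $a_T$ and $b_T$. In any design, one minus the sharp upper bound is then
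$$
\min\sum_T\Big(\kappa h_T+\sum_k s_{Tk}\Big)\quad\text{subject to (1)},\quad a,b,s\ge0,\quad h_T+s_{Tk}\ge\Delta_T(k). \tag{3}
$$
This program has $O(K)$ constraints, so numerical evaluation is easy. Our question concerns its value as a function of $p$.

## 3 Novel results

### 3.1 Designs with short bounds

Call a design *thin* if it contains a nonempty chain such that any two arms outside the chain have an arm of the chain between them in the order. In particular, a chain with one additional arm is thin.

**Theorem 1.** *In a thin design, each of the six sharp bounds has a formula of length $K^{O(\log K)}$.*

See Section S1 of the supplementary materials for the proof, which constructs the formula.

### 3.2 Designs without short bounds

**Theorem 2.** *Suppose that the design has either*

*(i) three mutually unordered arms, or*

*(ii) a least arm, a greatest arm, and four arms among which the only relations are $z_1\prec z_2$, $z_3\prec z_4$ and possibly $z_3\prec z_2$.*

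*Then the shortest formula for each of the six sharp bounds has length $2^{\Theta(K)}$.*

The proof is in Section S4. Enumerating the dual vertices of (3) already gives length $2^{O(K)}$, so in these designs nesting can improve only the constant in the exponent. In case (i) we can say more.

**Result 1.** *Suppose that the design has three mutually unordered arms, and let $n\ge1$ and $K\ge24n+15$. The design generates observed laws $p(t)$, $0\le t\le1$, with entries quadratic in $t$, such that each of $\bar\psi,\bar\theta,\bar\phi$ equals one if and only if $2^nt$ is an odd integer. Consequently, any formula that is a valid upper bound, and is below one whenever the sharp bound is, has length at least $2^{(n-2)/8}$.*

The proof is in Section S3. The inequality $\bar\psi<1$ says that the data prove that some subjects are harmed. Hence every valid bound of subexponential length misses some cases of provable harm when $K$ is large.

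### 3.3 The classification

**Theorem 3.** *If the design is a lattice or has at most three arms, then it is either thin or satisfies the hypothesis of Theorem 2. For these designs, the sharp bounds have formulas of subexponential length if and only if the design is thin.*

The proof is in Section S5.

### 3.4 Average effects

**Theorem 4.** *In every design, and for any scores $\sigma_0,\dots,\sigma_{K-1}$, the sharp bounds on $E\{\sigma_{Y(1)}-\sigma_{Y(0)}\}$ have formulas of length $O(K^{2^Q-1})$.*

The proof is in Section S6. For two arms, closed forms were given by Kitagawa (2021). Theorem 4 shows that the exponential counts of Boushehrian et al. (2026) depend on the flat form. Under Theorem 2, the measures of benefit are exponentially longer to bound than an average effect in the same trial.

## 4 Examples

*Three arms.* With no assumption about defiers, the bounds have exponential length. One no-defiers assumption, between any two arms, makes the design thin.

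*Factorial designs.* Single-factor designs and the $2\times2$ design are thin. With three or more factors, case (i) applies. With two factors, one having at least three levels, case (ii) applies to the arms $(1,0),(1,1),(0,1),(0,2)$. No other factorial design therefore has short bounds.

*Combined studies.* A trial with perfect compliance supplies a least and a greatest arm. Each observational study of the same population adds an arm between them, unordered with the other studies. The design is thin with two such studies and has exponential length with three. The laws constructed in the proof have perfect compliance in the two extreme arms, so they belong to this setting.

*A three-level outcome.* Take three unordered arms $z=1,2,3$, and let
$$p_{0(z-1)\cdot z}=p_{11\cdot z}=p_{12\cdot z}=1/3 .$$
Each value of $Y(0)$ has probability at least $1/3$, hence exactly $1/3$. The subjects with $Y(0)=z-1$ are therefore untreated in arm $z$ only. For $y=1,2$, any two of these three types have total mass $1/3$ at $Y(1)=y$, so each has mass $1/6$. This identifies $\psi=5/6$, $\theta=1/2$ and $\phi=1/3$.

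All observed probabilities here are multiples of $1/3$. Terms with integer coefficients, like those printed by Gabriel et al. (2023), therefore cannot give $\psi$ or $\theta$. The proof of Result 1 uses the same device of letting $Y(0)$ reveal the type.

## 5 Discussion

No-defiers assumptions are usually judged by how much they narrow a bound. We have shown that they also determine whether a sharp bound on benefit can be written compactly. For the designs in Theorem 2, program (3) is a better route than a search for a general closed form.

The lower bounds are asymptotic, and their constants are too weak to be informative for small $K$. They rest on very fine features of the sharp bounds, so they do not exclude short bounds with a small additive error. They also do not concern recursive algorithms that reuse intermediate values.

Two questions remain open. We do not know whether Theorem 1 can always be improved to polynomial length. Some non-lattice designs with four or more arms are also unclassified, including a pair of two-arm trials with no defiers in each.

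## Supplementary materials

### S1 Proof of Theorem 1

*Reducing the program.* Group the types by their treatment pattern on the chain. In a given group, let $T^-$ be the set of arms at or above a treated chain arm. Let $T^+$ be the set of arms not at or below an untreated chain arm. Both are admissible types, and every type in the group lies between them.

If $z\prec z''\prec z'$ with $z''$ in the chain, the treatment in $z''$ determines the treatment in $z$ or in $z'$. By thinness, $T^+\setminus T^-$ therefore has at most one element. If it is $\{z\}$, say that $z$ splits the group.

Differences between consecutive chain arms give the total of $a_T(y)$ in each group as a linear function of $p$, except in the group containing the always-takers. They give the total of $b_T(y)$ except in the group containing the never-takers. It is optimal to give always-takers $Y(0)=0$ and never-takers $Y(1)=K-1$. We can thus drop these two unobserved laws from (3) and replace the contributions of these two types by linear costs with bounded integer coefficients.

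The remaining unknown probabilities are $x_j(y)=a_{T^-}(y)$ and $x'_j(y)=b_{T^+}(y)$, for split groups $j$. They enter the constraints in three ways.

1. Nonnegativity bounds single variables.
2. An arm $z$ outside the chain fixes $\sum_jx_j(y)$ and $\sum_jx'_j(y)$ for each $y$, where $j$ runs over the groups split by $z$.
3. Up to sign and a linear function of $p$, each $\Delta_{T^\pm}(k)$ is an initial sum of the sequence $x'_j(0),x_j(0),x'_j(1),x_j(1),\dots$. The equal-mass constraints fix its full sum.

The sets of variables in items 1 and 2 form a laminar family: any two are nested or disjoint. So do those in item 3. The incidence matrix of a union of two laminar families is totally unimodular (Schrijver, 2003, Theorem 41.11). Repeating rows, changing their signs, and adding the unit columns and rows for the $s_{Tk}$ preserve this property.

Up to an added affine function of $p$, the program is now $\min\{c\cdot\xi:A\xi\ge r(p)\}$, with $r$ affine and $c$ a vector of bounded integers. The matrix $A$ has $O(K)$ rows and columns and entries in $\{0,\pm1\}$. It is totally unimodular apart from the $O(1)$ columns of the $h_T$. Expansion along those columns bounds every minor by $K^{O(1)}$.

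By Cramer's rule, each vertex of the dual polyhedron $\{\lambda\ge0:A^{\top}\lambda=c\}$ is $\nu/D$, where $D$ and the entries of $\nu$ are integers at most $B=K^{O(1)}$. The value of the program is therefore
$$
\max_{1\le D\le B}\ \max\{\nu\cdot r(p)/D:\ \nu\text{ integer},\ 0\le\nu\le B,\ A^{\top}\nu=Dc\}. \tag{4}
$$

*Writing the formula.* Use the initial sums in item 3 as variables, which does not change the dual polyhedron. The rows then fall into $K$ blocks of bounded size, one for each outcome level. Every column other than those of the $h_T$ meets at most two adjacent blocks.

For fixed $D$, choose $\nu$ block by block. Record its entries in the current block and its running totals against the $h_T$ columns. There are $w=K^{O(1)}$ possible records, and all constraints can be checked from consecutive records. The inner maximum in (4) is thus the greatest weight of a path in a layered graph with $O(K)$ layers and at most $w$ nodes per layer. The graph does not depend on $p$, and its edge weights are terms.

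The greatest weight between two nodes is a maximum, over the nodes of a middle layer that lie on a path between them, of a sum of two such weights. Each halving multiplies the length by at most $2w$. The total length is $(2w)^{O(\log K)}=K^{O(\log K)}$. ∎

### S2 Two lemmas

**Lemma 1.** *If the terms of a formula of length $\ell$ are polynomials of degree at most two in $t$, then any interval can be cut into at most $\ell^8$ subintervals, on each of which the formula is such a polynomial.*

*Proof.* We use induction, the case $\ell=1$ being clear. Write the formula $F$ as a binary tree. Repeatedly descending to the larger child finds a subformula $G$ of length between $\ell/3$ and $2\ell/3$. We claim that
$$F=\min\{A,\max(B,G+C)\},\qquad B\le A,$$
where each of $A,B,C$ uses each term outside $G$ at most once. Start at $G$ with $(A,B,C)=(\infty,-\infty,0)$ and move towards the root. Adding a sibling $H$ adds it to $A$, $B$ and $C$. Taking a maximum or minimum with $H$ applies that operation to both $A$ and $B$. This proves the claim.

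By induction, $A,B,C,G$ are simultaneously quadratic, or infinite, on each of at most $4(2\ell/3)^8$ intervals. On each interval, $G+C$ crosses $A$ and $B$ at most twice each, leaving at most five pieces. Finally, $20(2/3)^8<1$. ∎

The second lemma constructs observed laws. Fix a set of arms and a family $\mathcal T$ of admissible types. The *completed model* has two further arms, $\bot$ and $\top$, in which nobody and everybody is treated, respectively. Call $g\in\mathbb R^{\mathcal T}$ *additive* if $g_T=g_0+\sum_{z\in T}g_z$ for some constants $g_0,g_z$.

A *schedule* is a finite list of moves and tests. Move $i$ specifies a type $T_i$ and a real reward $c_i$. A test specifies a set $U\subseteq\mathcal T$ and is either upper or lower. A *walk* starts from any $\pi\in\mathbb R^{\mathcal T}$ and follows the list under these rules.

- At move $i$, it increases $\pi_{T_i}$ by some amount $\mu_i\ge0$.
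- At an upper test, there must be an additive $g\ge\pi$ with equality on $U$.
- At a lower test, there must be an additive $g\le\pi$ with equality on $U$.

The *gain* of a walk is $\sum_ic_i\mu_i$, and its *size* is $\max_T\sum_{i:T_i=T}\mu_i$.

A test with $U=\{T\}$ is always passed, because the Hamming distance to $T$ is additive. We can therefore pad a schedule without changing its walks. Put a lower test $\{T\}$ for every type at the start, and an upper test $\{T\}$ for every type at the end. Put an upper test $\{T_i\}$ just before move $i$, and a lower test $\{T_i\}$ just after it. The sets in the upper padding tests may be enlarged if every walk still passes them. Repeating a test before padding also changes nothing, so the number of tests can be increased at will.

**Lemma 2.** *Fix a padded schedule with $K$ tests and a bounded set of reward vectors $c$. There are $W>0$ and observed laws $p(c)$ of the completed model, affine in $c$ and with $K$ outcome levels, such that*
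$$
W(1-\bar\psi)=W(1-\bar\theta)=\tfrac12W(1-\bar\phi)=\max\{\text{gain of a walk of size at most }1\}.
$$

*Proof.* Assign the outcome levels to the tests in order. We first construct unnormalized masses. Let $a_T$ be supported on the lower tests containing $T$, and $b_T$ on the upper tests containing $T$. Put $S_T(k)=\sum_{y\le k}\{a_T(y)-b_T(y)\}$, and take $L>0$ at least as large as every $|c_i|$.

The moves of type $T$ divide the tests containing $T$ into runs. Each run begins with a lower test and ends with an upper test. Give mass $3KL$ to the first test of a run and mass $L$ to each interior test. Give the last test the mass that brings $S_T$ to $-c_i$ if move $i$ ends the run, and to zero if it is the final run.

Within a run, $S_T\ge2L$ before the last test, so all assigned masses are at least $L$. The $a_T$ do not depend on $c$, the $b_T$ are affine in $c$, and their totals agree. Let $W$ be the total mass of all the $a_T$. Define $p(c)$ from (1) after dividing by $W$.

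Let $V$ be the orthogonal complement of the additive vectors. Other nonnegative masses $\tilde a,\tilde b$ give the same data exactly when $\tilde a(y)-a(y)$ and $\tilde b(y)-b(y)$ lie in $V$ for every $y$. In particular, $Y(0)$ and $Y(1)$ have disjoint supports in every compatible law. This gives the first two equalities.

Put $d(y)=\tilde a(y)-a(y)$ at lower tests and $d(y)=b(y)-\tilde b(y)$ at upper tests. Let $v(k)=\sum_{y\le k}d(y)$. By (2), the least harmed mass in type $T$ is $\max_k\{-S_T(k)-v_T(k)\}$. Write $y_i$ for the level just before move $i$. It follows that $W(1-\bar\psi)$ is at least the minimum of $\sum_Th_T$ subject to
$$
\begin{gathered}
h\ge0,\qquad d(y)\in V,\qquad \sum_yd(y)=0,\qquad h_{T_i}+v_{T_i}(y_i)\ge c_i,\\
\text{for }T\notin U:\quad d_T(y)\le0\text{ at an upper test},\quad d_T(y)\ge0\text{ at a lower test}.
\end{gathered}\tag{5}
$$

Program (5) is feasible and bounded below, and it does not involve $L$. One of finitely many linear functions of $c$ gives an optimal solution. We may therefore choose $L$ so that, for every $c$ considered, some optimal solution has $\sum_y|d_T(y)|\le L$ for all $T$.

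The resulting $\tilde a,\tilde b$ are nonnegative and compatible with the data. Within a run, $S_T+v_T\ge0$ before the last test. Only lower tests precede the first run and only upper tests follow the final run, so the sign constraints and $\sum_yd(y)=0$ give $v_T\ge0$ in those ranges. Thus $S_T+v_T$ can be negative only at levels $y_i$ with $T_i=T$, where it is at least $-h_T$. The value of (5) is therefore exactly $W(1-\bar\psi)$.

Attach multipliers $\mu_i\ge0$ to the move constraints and $\pi^*$ to $\sum_yd(y)=0$. The Lagrangian is
$$
\sum_ic_i\mu_i+\sum_Th_T\Big(1-\sum_{i:T_i=T}\mu_i\Big)+\sum_y\pi(y)\cdot d(y),\qquad
\pi_T(y)=\pi_T^*-\sum_{i:\,T_i=T,\ y_i\ge y}\mu_i .
$$
Its infimum over $h\ge0$ is finite exactly when the size is at most one. Its infimum over the allowed $d(y)$ is finite exactly when $\pi(y)$ passes the test at level $y$. Linear programming duality completes the proof. ∎

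### S3 Proof of Result 1

*The schedule.* Call the three unordered arms $1,2,3$, and let $\{j,k,l\}=\{1,2,3\}$. Let $\mathcal T$ consist of $\varnothing$, the three types $A_j=\{j\}$, and the three types $B_j=\{k,l\}$. Up to an additive vector, $\pi$ is determined by the contrasts
$$e_j=\pi_{B_j}+\pi_\varnothing-\pi_{A_k}-\pi_{A_l}.$$
A move of type $B_j$ increases $e_j$. A move of type $A_j$ decreases $e_k$ and $e_l$ equally. An upper test is passed exactly when $-e$ is a nonnegative combination of the move directions of the types outside $U$. We use the following upper tests.

| Test | Types outside $U$ | Condition |
|---|---|---|
| $\mathsf Z_j$ | $A_j,B_k,B_l$ | $e_j=0$ |
| $\mathsf S_j$ | $A_k,A_l$ | $e_j=e_k+e_l$ and $e_k,e_l\ge0$ |
| $\mathsf D$ | $A_1,A_2,A_3$ | $e_j\le e_k+e_l$ for every $j$ |

Start with $\mathsf Z_3$, so that $e=(u,x,0)$. One round consists of eight moves, each followed by a test.

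| Step | Move | Test | Amount | Resulting $e$ |
|---|---|---|---|---|
| 1 | $B_3$ | $\mathsf D$ | $w$ | $(u,\ x,\ w)$ |
| 2 | $B_2$ | $\mathsf S_2$ | $u+w-x$ | $(u,\ u+w,\ w)$ |
| 3 | $B_3$ | $\mathsf S_3$ | $2u$ | $(u,\ u+w,\ 2u+w)$ |
| 4 | $A_3$ | $\mathsf Z_1$ | $u$ | $(0,\ w,\ 2u+w)$ |
| 5 | $B_1$ | $\mathsf S_3$ | $2u$ | $(2u,\ w,\ 2u+w)$ |
| 6 | $A_3$ | $\mathsf Z_2$ | $w$ | $(2u-w,\ 0,\ 2u+w)$ |
| 7 | $B_2$ | $\mathsf S_2$ | $4u$ | $(2u-w,\ 4u,\ 2u+w)$ |
| 8 | $A_2$ | $\mathsf Z_1$ | $2u-w$ | $(0,\ 4u,\ 2w)$ |

After step 1, every amount is forced by its test. The round can be completed exactly when $u,x,w$ satisfy the triangle inequalities and $w\le2u$. Repeat it with arms $2,3,1$ in the roles of $1,2,3$, and continue cyclically for $n$ rounds. In round $i$ we then have $u_i=4^{i-1}u_1$ and, for $i\ge2$, $x_i=2w_{i-1}$.

Give steps 4 and 6 the rewards $1$ and $-2$. In the last round use $1-4t^2$ and $4t-2$ instead. All other rewards are zero.

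Pad the schedule, enlarging each upper padding test to $\{T,\varnothing\}$. For $T=B_j$ this test requires $e_j\ge0$, and for the other types it requires nothing. Every state in the table passes it. The schedule has $24n+15$ tests, and repetition gives any larger number.

*The gain.* If $u_1=0$, the gain is zero. Otherwise scale the walk so that $u_1=1$. Put $\eta_i=w_i/2^{i-1}$ and $m=2^nt$. The first round allows any $w_1\in[0,2]$, by taking $x_1=1$. The possible sequences are therefore exactly those with
$$0\le\eta_i\le2^i,\qquad |\eta_i-2^{i-1}|\le\eta_{i-1}\quad(i\ge2).$$
The gain is $2m\eta_n-m^2-R_n$, where $R_n=\sum_{i=1}^n(2^i\eta_i-4^{i-1})$.

We show by induction on $n$ that $R_n\ge2m\eta_n-m^2$ for every odd integer $m\in(0,2^n)$. For $n=1$ this is an equality. For $n\ge2$, put $q=2^{n-1}$ and apply the hypothesis to the odd integer $|m-q|$. This gives
$$
R_n\ge2|m-q|\,|\eta_n-q|-(m-q)^2+2q\eta_n-q^2\ge2m\eta_n-m^2 .
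$$
Thus no walk has positive gain when $m$ is an odd integer.

For any other $m\in[0,2^n]$, take $\eta_n=m$ and $\eta_{i-1}=|\eta_i-2^{i-1}|$ for $i=n,\dots,1$. The sum $R_n$ telescopes to $m^2-\eta_0^2$, so the gain is $\eta_0^2$. This is positive, since $\eta_0=0$ would make all of $\eta_1,\dots,\eta_n$ odd integers. By Lemma 2, the three upper bounds in the completed model equal one exactly when $m$ is an odd integer.

*Passing to the given design.* Let $\rho(z)$ be $\bot$ if $z$ is at or above none of the three arms, $j$ if it is at or above only arm $j$, and $\top$ otherwise. This map preserves order and fixes $1,2,3$. Give arm $z$ the data of arm $\rho(z)$.

Setting $X(z)=X\{\rho(z)\}$ turns each compatible law of the completed model into a compatible law of the design. Hence the design generates $p(t)$, and all three bounds equal one when $m$ is an odd integer.

Conversely, suppose that a compatible law of the design has no harm. Restrict it to arms $1,2,3$ and scale its masses by $W$. Each lower test $y$ has a single type $T$. Any arm $z\notin T$ shows that the mass with $Y(0)=y$ is at least $a_T(y)$. These lower bounds sum to $W$, so all are equalities. Subjects with $Y(0)=y$ are therefore untreated in exactly the arms outside $T$, and $\tilde a=a$.

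For $T\ne\varnothing$ put $d_T=b_T-\tilde b_T$, and put $d_\varnothing=-\sum_{T\ne\varnothing}d_T$. The data in the three arms give $d(y)\in V$, with $d(y)=0$ at lower tests. Equality of the type masses gives $\sum_yd(y)=0$. The type $\varnothing$ belongs to every upper test and is never moved, so no inequality in (5) restricts $d_\varnothing$ at those tests. Absence of harm now makes (5) feasible with $h=0$, and $m$ must be an odd integer. Since $\phi\le\theta\le\psi$, the first assertion follows.

Finally, let $F$ be a formula as in the statement. By continuity, $F\{p(t)\}-1$ has exactly $2^{n-1}$ zeros. Each quadratic piece contains at most two of them, so Lemma 1 gives $\ell^8\ge2^{n-2}$. ∎

### S4 Proof of Theorem 2

Program (3) has $O(K)$ constraints, so its dual has $2^{O(K)}$ vertices. Each vertex supplies one term, which proves the upper estimate. The lower estimate in case (i) follows from Result 1.

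For case (ii), we construct a line segment of observed laws with $O(n)$ outcome levels on which each upper bound has $2^n+1$ affine pieces. Lemma 1 then finishes the proof, since tests can be repeated to reach any larger $K$.

*Reduction to six arms.* The four specified arms, together with the least and greatest arms, form a lattice $R$. Let $\rho(z)$ be the least upper bound in $R$ of the elements of $R$ at or below $z$. This map preserves order and fixes $R$. Give each arm $z$ the data of $\rho(z)$. Compatible laws restrict to $R$, and they extend from $R$ by $X(z)=X\{\rho(z)\}$, so the sharp bounds agree. It suffices to work in the completed model on the four arms.

Write $ij$ for the type treated in $i$ of the arms $z_1,z_2$ and in $j$ of the arms $z_3,z_4$. There are nine types, or eight if $z_3\prec z_2$, which excludes $02$. The additive vectors are the sums of a row effect and a column effect. Up to these, $\pi$ is determined by
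$$
\begin{aligned}
\alpha&=\pi_{00}+\pi_{11}-\pi_{01}-\pi_{10},&\beta&=\pi_{10}+\pi_{21}-\pi_{11}-\pi_{20},\\
\gamma&=\pi_{11}+\pi_{22}-\pi_{12}-\pi_{21},&\delta&=\pi_{01}+\pi_{12}-\pi_{02}-\pi_{11}.
\end{aligned}
$$
With eight types, omit $\delta$, all conditions on it, and all moves of type $02$.

*The schedule.* An upper test on the four cells of a $2\times2$ subtable says only that its interaction contrast vanishes, since the remaining row and column effects can be taken large. This supplies the tests $\alpha=0$, $\beta=0$ and $\alpha+\beta=0$.

We use two further tests. Their conditions follow by computing the contrasts of a nonpositive, respectively nonnegative, vector supported outside $U$.

- The upper test $\mathsf U$ leaves out $11,20,02$. It requires $\alpha=\gamma\le0$, $\alpha+\beta\ge0$ and $\alpha+\delta\ge0$.
- The lower test $\mathsf L$ leaves out $10,21,02$. It requires $(\alpha,\beta,\gamma)=(-s,r+s,-r)$ for some $r,s\ge0$, and $\delta\le0$.

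Start with $\mathsf L$. One round is as follows.

| Step | Moves | Test | Amounts | Resulting $(\alpha,\beta,\gamma)$ |
|---|---|---|---|---|
| 1 | $11$ | $\beta=0$ | $r+s$ | $(r,\ 0,\ s)$ |
| 2 | $10$ | $\alpha=0$ | $r$ | $(0,\ r,\ s)$ |
| 3 | $01,\ 00$ | $\alpha+\beta=0$ | $r+\varepsilon,\ \varepsilon$ | $(-r,\ r,\ s)$ |
| 4 | $21$ | $\mathsf U$ | $r+s$ | $(-r,\ 2r+s,\ -r)$ |
| 5 | $12,\ 01,\ 02$ | $\mathsf L$ | $\mu,\ \nu,\ \varepsilon'$ | $(-r-\nu,\ 2r+s,\ -r-\mu)$ |

The last test forces $\mu+\nu=s$. A round therefore acts by
$$
(r,s)\longmapsto(r+\mu,\ r+\nu),\qquad \mu,\nu\ge0,\quad\mu+\nu=s. \tag{6}
$$

With eight types we may take $\varepsilon=0$. With nine types, $\delta\le0$ at the start and $\delta\ge r$ at step 4 force $\varepsilon\ge r+s$. The choice $\varepsilon=\varepsilon'=r+s$, with $\delta=0$ at each $\mathsf L$, satisfies all conditions. Every sequence obeying (6) thus comes from a walk. The least size of such a walk is
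$$
N=\sum_{\text{rounds}}(r+s)\quad\text{with eight types},\qquad N=\sum_{\text{rounds}}(2r+s+\nu)\quad\text{with nine}.
$$
These are the totals of types $11$ and $01$, respectively, which are at least as large as those of the other types in every round. In both cases $N$ is linear, and each round contributes between $r+s$ and $2(r+s)$.

Use $n$ such rounds, numbered $0,\dots,n-1$. Follow them by $8n+7$ rounds in which the move $01$ is omitted from step 5, so that $(r,s)\mapsto(r+s,r)$. Let $(r_k,s_k)$ be the state entering round $k$. Since $r_k+s_k$ and $r_k$ are the amounts in steps 1 and 2, rewards affine in $t$ can be chosen to make the gain
$$
G+t\tau,\qquad G=\sum_{k=0}^{n-1}3^kr_k,\qquad \tau=s_n-r_n .
$$

*Extreme sequences.* Call a sequence extreme if it starts at $(1,0)$ or $(0,1)$ and each round applies $M_0(r,s)=(r+s,r)$ or $M_1(r,s)=(r,r+s)$. Each choice in (6) applies a convex combination of these two linear maps. Every sequence is therefore a nonnegative combination of extreme ones.

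We claim that there are $2^n+1$ extreme sequences. When they are ordered by their states $e^j=(r_n,s_n)$, from $e^0=(1,0)$ to $e^{2^n}=(0,1)$, there are numbers $q_j$ such that
$$
\det(e^j,e^{j+1})=1,\qquad e^{j-1}+e^{j+1}=q_je^j,\qquad G_{j-1}+G_{j+1}=q_jG_j-1. \tag{7}
$$

This is clear for $n=0$. The list for $n$ consists of the $M_0$ image of the list for $n-1$ in reverse order, followed by its $M_1$ image. The two parts share the sequence ending at $M_0(1,0)=M_1(1,0)=(1,1)$. The maps have determinants $-1$ and $1$, and $G$ changes by a linear function of the previous state. Hence (7) is inherited everywhere except at the shared sequence.

The shared sequence passes through $(0,1),\dots,(0,1),(1,0)$ before its last step, so it has $G=3^{n-1}$. Its two neighbours pass through $(1,0),(1,1),\dots,(1,n-2),(n-1,1)$, or just $(0,1)$ when $n=1$. They end at $(n,n-1)$ and $(n-1,n)$, and each has
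$$G=(n-1)3^{n-1}+(3^{n-1}-1)/2 .$$
Thus (7) holds there too, with $q_j=2n-1$.

*Counting the pieces.* The largest gain of a walk of size at most one is
$$
\max_j\ (G_j+t\tau_j)/N_j. \tag{8}
$$
The zero walk need not be listed, because $G_j\ge0$ and $\tau_j$ takes both signs.

Write $N_j=\omega\cdot e^j+\zeta_j$, where $\zeta_j$ comes from the first $n$ rounds and $\omega\cdot e^j$ from the rest. Since $r_k+s_k\le2^k$ on extreme sequences,
$$0\le\zeta_j\le2^{n+1},\qquad |\tau_j|\le2^n,\qquad 0\le G_j\le6^n .$$
Starting from $(1,1)$, each later round multiplies $r+s$ by at least $3/2$. Therefore
$$\Omega=\omega_1+\omega_2\ge(3/2)^{8n+7}>12\cdot24^n .$$
The linear map $e\mapsto(\omega\cdot e,\ e_2-e_1)$ has determinant $\Omega$. By (7) and linearity of a determinant in its first column,
$$
N_j\tau_{j+1}-N_{j+1}\tau_j\ge\Omega-4^{n+1}>0,\qquad
\det\begin{pmatrix}N_{j-1}&\tau_{j-1}&G_{j-1}\\N_j&\tau_j&G_j\\N_{j+1}&\tau_{j+1}&G_{j+1}\end{pmatrix}\le-\Omega+12\cdot24^n<0 .
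$$
The points $(\tau_j/N_j,\ G_j/N_j)$ thus have increasing first coordinates and form a strictly concave chain. Each of the $2^n+1$ lines in (8) is consequently the unique maximum on some open interval. Apply Lemma 2 on a bounded interval of $t$ that meets all of these intervals. The schedule has $O(n)$ tests, as required. ∎

### S5 Proof of Theorem 3

A design with at most three arms is thin unless it has three mutually unordered arms.

Now take a lattice that satisfies neither (i) nor (ii), and join two arms by an edge when they are unordered. This graph has no triangle. A path with three edges would therefore induce either a path or a four-cycle on its four arms. These are exactly the two configurations in (ii), and a finite lattice has a least and a greatest element. Hence every connected component is a star or a single arm.

The components are linearly ordered. Indeed, an arm outside a component is comparable with all its members, and it cannot lie between the two ends of an edge.

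Two consecutive components cannot both have more than one arm. The lower one would have two maximal elements and the upper one two minimal elements, so those two maximal elements would have no least upper bound.

Delete the centre of each star, choosing either end if the star is a single edge. The remaining arms form a chain. Between any two deleted arms lies a single-arm component, which belongs to that chain. The design is therefore thin. ∎

### S6 Proof of Theorem 4

It suffices to treat the upper bound, since the scores can be negated. Give never-takers the highest score under treatment, and give always-takers the lowest score under control. There remain $D\le2^Q-2$ equal-mass constraints in (1). Attach multipliers $h\in\mathbb R^D$ to them. By duality, the bound equals
$$\min_h\ \sum_{x,y}\Lambda_{xy}(h,p),$$
and the minimum is attained. Here $\Lambda_{xy}$ is the value of a feasible, bounded maximization with $Q$ equations and fewer than $2^Q$ nonnegative variables. Its right side is $(p_{xy\cdot z})_z$, and its costs are affine in $h$.

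For fixed $h$, each $\Lambda_{xy}$ is a minimum of $O(1)$ terms, one for each dual feasible basis. Dual feasibility depends on the signs of the reduced costs, which are affine in $h$ and do not involve $p$. The zero sets of the nonconstant reduced costs, together with the coordinate hyperplanes, form an arrangement of $O(K)$ hyperplanes in $\mathbb R^D$.

For fixed $p$, a basis that is optimal at an interior point of a cell remains optimal throughout the closed cell. The objective is thus affine in $h$ on each cell. The cells contain no lines, so the minimum is attained at a vertex of the arrangement. There are $O(K^D)$ vertices, and they do not depend on $p$. Taking the minimum over them gives a formula of length $O(K^{D+1})$. ∎
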